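# THE SIZE OF THE ESSENTIAL MINIMUM IN MARKETS WITH FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal super-hedging positions can be described by a backward recursion on essential minima. We determine how large its output can be on a finite recombining lattice with proportional costs and a fixed fee per rebalancing. With two assets and a fee that does not increase with time, the output has polynomial size and is computable in polynomial time. With two assets and a fee growing at any given geometric rate, it may need exponentially many convex pieces, and super-hedging is PSPACE-complete. With three or more directly exchangeable assets and a constant fee, it may need doubly exponentially many convex pieces, and super-hedging is NEXP-complete. The lower bounds concern exact computation and hold in the absence of arbitrage of the second kind.

*Mathematics Subject Classification.* 91G20, 90C29, 68Q17.

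*Key words and phrases.* Essential minimum, Super hedging, Fixed transaction costs, Lower bounds.

## 1. INTRODUCTION

A fixed fee makes the solvency sets of a market non-convex, so that the duality theory of proportional costs [6] no longer describes the super-hedging positions. Lépinette [7] proposes to work with the random orders defined by the solvency sets instead. He proves an existence theorem for the essential minimum of a family of random vectors. Under absence of arbitrage of the second kind (NA2), he then formulates a backward recursion which retains only the minimal positions at each date [7, Theorem 5.3]. The model with fixed costs of [8] is a main motivation. We ask how far this description can be improved: do the minimal positions admit a short description, and can they be computed efficiently?

For proportional costs, set-valued recursions are implemented in [10], and with one risky asset the algorithms of [14] are polynomial on recombining trees. For fixed costs, a dynamic programming principle is established in [9]; see also [2] for scaling limits and [1, 3] for arbitrage theory. We know of no published lower bound on the size or the complexity of the solution of the super-hedging problem with fixed costs.

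We show that there are three regimes on finite lattices. With cash, one risky asset and a non-increasing fee, the essential minimum is computable in polynomial time. If the fee at date $t$ is $\rho^t$, for any fixed rational $\rho>1$, it may need $2^n$ convex pieces in a market of size polynomial in $n$, and super-hedging is PSPACE-complete. For a constant nominal fee, the boundary between these two regimes is a zero interest rate. With three or more assets which may be exchanged directly, a constant fee already produces $2^{2^n}$ pieces, and super-hedging is NEXP-complete. This last fact excludes a polynomial-time algorithm unconditionally. The lower bounds use specially designed lattices satisfying (NA2), with data written in binary, and they concern the exact problem.

The polynomial bound adapts Scarf's idea of $K$-convexity [15], whose two-sided versions are used for the cash balance problem [5]. For three assets, we make the market compute sums of finite sets of numbers. Combining such sums with repeated squaring is an idea from the theory of circuits over sets of integers [12, 18], and our squaring step is a ruler construction in the manner of von Staudt. Counting convex pieces through segments which leave a set is a standard argument, see [11].

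Section 2 presents the model and the general upper bounds. Section 3 contains the constructions. The bounds on the essential minimum are proved in Section 4 (Theorem 4.1), and the last two sections apply the constructions to pricing.

## 2. SOLVENCY SETS ON A LATTICE

The number of assets $d\ge2$ and a rational commission rate $\lambda\in(0,1]$ are fixed throughout. The first asset is cash, and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$.

**Definition 2.1.** A *market* has $N$ nodes, each with a date in $\{0,\dots,T\}$, $T\ge1$, all reachable from a single root of date $0$. A node $v$ of date $t<T$ has a non-empty set $\operatorname{succ}(v)$ of successors of date $t+1$. Every node carries a vector $S_v$ of positive rational prices and a rational fee $c_v>0$. Every terminal node carries a claim $\xi_v\in\mathbb Q^d$. The *length* of the market is the number of bits of these data.

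The probability space is the set of paths, each having positive probability, with its natural filtration $(\mathcal F_t)$. At the node $v$, one unit of asset $j$ costs $\pi_v^{ij}=(1+\lambda)S_v^j/S_v^i$ units of asset $i$. Let $K_v$ be the convex cone generated by the $e_i$ and the $\pi_v^{ij}e_i-e_j$, $i\ne j$. The solvency set is
$$G_v=\mathbb R^d_+\cup(c_ve_1+K_v).$$
It is closed, $G_v+G_v\subset G_v\subset K_v$, and $S_v\cdot x>0$ on $K_v\setminus\{0\}$. We are thus in the setting of [7, Example 3.4]. We say that $x$ *dominates* $x'$ at $v$ if $x-x'\in G_v$. Condition (NA2), in the form recalled in [7, Section 5], reads
$$\bigcap_{v'\in\operatorname{succ}(v)}G_{v'}\subset G_v\quad\text{for all non-terminal }v.$$

The positions which super-hedge the claim from $v$, before and after trading at $v$, form sets $A_v$ and $B_v$. At terminal nodes $A_v=\xi_v+G_v$, and elsewhere
$$B_v=\bigcap_{v'\in\operatorname{succ}(v)}A_{v'},\qquad A_v=B_v+G_v=B_v\cup(B_v+c_ve_1+K_v).\tag{2.1}$$
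These sets are finite unions of polyhedra, hence closed. Let $M_v$ be the set of points of $B_v$ which dominate no other point of $B_v$, with $M_v=\{\xi_v\}$ at terminal nodes. At the root we write $A,B,M$. Multiplying all fees and claims by a positive number multiplies all these sets by that number.

The essential minimum $\operatorname{Essmin}_{\mathcal F_t}(X)$ of [7] is a set of pairwise incomparable $\mathcal F_t$-measurable members of $X$ such that every $\mathcal F_t$-measurable member of $X$ dominates one of them. It is unique if it exists. With the order of date $t$, the recursion of [7, Theorem 5.3] is
$$\mathcal M_T=\{\xi\},\qquad \mathcal M_t=\operatorname{Essmin}_{\mathcal F_t}\big(\mathcal M_{t+1}+L^0(G_{t+1},\mathcal F_{t+1})\big).$$

**Lemma 2.2.** *Under (NA2), every point of $B_v$ dominates a point of $M_v$, and $\mathcal M_t$ is the set of $\mathcal F_t$-measurable selections of $M_v$, where $v$ is the node visited at date $t$. In particular, $\mathcal M_0=M$.*

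*Proof.* Choose $k$ such that $\xi_v+ke_1\in G_v$ at all terminal nodes. By (NA2) and backward induction, $A_v$ and $B_v$ lie in $-ke_1+G_v$. As $K_v$ is pointed, $B_v\cap(x-G_v)$ is compact for $x\in B_v$. A minimiser of $z\mapsto S_v\cdot z$ on this set belongs to $M_v$. This proves the first claim, and $A_v=M_v+G_v$.

If the second claim holds at $t+1$, then the $\mathcal F_t$-measurable members of $\mathcal M_{t+1}+L^0(G_{t+1},\mathcal F_{t+1})$ are the selections of $B_v$. The claim at $t$ follows. $\square$

**Definition 2.3.** We denote by $\chi$ the least number of convex subsets of $A$ whose union contains $M$.

No set $H$ with $M\subset H\subset A$ is a union of fewer than $\chi$ convex sets. A lower bound on $\chi$ therefore persists if some non-minimal positions are retained to simplify the description.

**Lemma 2.4.** *Let $\nu$ be the number of paths, of any length, starting at the root. Then $A$ is a union of $2^\nu$ polyhedra. Each is the projection of an explicit linear system of size polynomial in $\nu$ and the length of the market.*

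*Proof.* At the end of each such path, choose one of the two polyhedra composing $G_v$. The super-hedging constraints are then linear in the portfolio process. $\square$

Note that $\nu\le N2^N$, and that $\nu\le3^{T+1}$ if every node has at most three successors.

When $d=2$, we write a position as $(x^1,y)$ and put $a_v=\pi_v^{12}$, $b_v=1/\pi_v^{21}$ and $\phi_v(t)=\max(a_vt,b_vt)$. Then $A_v=\{x^1\ge f_v(y)\}$ and $B_v=\{x^1\ge g_v(y)\}$, where
$$g_v=\max_{v'\in\operatorname{succ}(v)}f_{v'},\qquad f_v=\min(g_v,\,c_v+g_v^\sharp),\qquad g^\sharp(y)=\inf_z\big[g(z)+\phi_v(z-y)\big].\tag{2.2}$$
At a terminal node, $f_v(y)$ equals $\xi_v^1+c_v+\phi_v(\xi_v^2-y)$ if $y<\xi_v^2$. If $y\ge\xi_v^2$, it is the minimum of this quantity and $\xi_v^1$.

**Lemma 2.5.** *Let $d=2$. The functions $f_v,g_v$ which are identically $-\infty$ can be identified in polynomial time. The others are finite, lower semicontinuous and piecewise affine, with jumps only at the second coordinates of claims. Their slopes, intercepts and breakpoints are rationals of polynomial length. If $g_v^\sharp(y)$ is finite, the infimum is attained at $y$ or at a breakpoint of $g_v$.*

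*Proof.* We use backward induction. Let $s_-$ and $s_+$ be the slopes of $g_v$ at $-\infty$ and $+\infty$. If $s_+\ge-a_v$ and $s_-\le-b_v$, then $f_v$ is finite, with extreme slopes $\max(s_-,-a_v)$ and $\min(s_+,-b_v)$. Otherwise $f_v\equiv-\infty$. The extreme slopes of a maximum are determined by those of its terms, so the first claim follows.

In the finite case, $z\mapsto g_v(z)+\phi_v(z-y)$ attains its minimum at one of its breakpoints. Also $g_v^\sharp$ is Lipschitz, so no jump is created. Hence all graphs lie on finitely many lines with slopes in $\Sigma=\{0\}\cup\bigcup_v\{-a_v,-b_v\}$.

A new intercept has the form $c_v+\beta+(s-\tilde s)z$, where $z$ is a claim coordinate or $z=(\beta'-\beta'')/(s''-s')$. Here $\beta,\beta',\beta''$ are old intercepts and $s,\tilde s,s',s''\in\Sigma$. It is thus a linear combination of $1$ and three old intercepts, with coefficients in a fixed list of polynomially many rationals of polynomial length. At each date, the logarithms of the common denominator and of a bound for the intercepts increase by at most a fixed polynomial. $\square$

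In particular, for $d=2$, $\log\chi$ is bounded by a polynomial in the length of the market.

## 3. CIRCUITS AND MARKETS

We now use the coordinates $w(x)=x^1+\dots+x^d$ and $y(x)=(x^2,\dots,x^d)$. We write $y=(y_1,\dots,y_{d-1})$, and $|y|$ is the $\ell^1$ norm. Put $\varepsilon=\lambda/100$ and, for a function $F$ on $\mathbb R^{d-1}$,
$$[F]=\{x:\ w(x)\ge\varepsilon F(y(x))\},\qquad C=\{x:\ w(x)\ge5\varepsilon|y(x)|\}.$$

**Definition 3.1.** A *circuit* is a sequence of finite functions $F_1,\dots,F_m$ on $\mathbb R^{d-1}$, called gates. Each gate has rational parameters and is of one of the following types:

- an affine function $p\cdot y+\kappa$ with $\|p\|_\infty\le5$;
- the maximum of two earlier gates;
- a *trade* with fee $\gamma\ge0$, applied to an earlier gate $F$:
$$\Theta^\gamma_{u,s}F(y)=\min\Big\{F(y),\ \gamma+\inf_{t\ge0}\big[F(y+tu)+st\big]\Big\}.$$

In a trade, $u=y(e_j-e_i)$ for some $i\ne j$, $|s|\le5$, and $s=0$ unless $1\in\{i,j\}$. The last gate is the *output*.

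Every gate is $5$-Lipschitz, so $[F]+C\subset[F]$. We define the *truncation* $F^{(R)}$ by running the same circuit while resetting every gate to $+\infty$ outside the ball $\{|y|\le R\}$. Then $F\le F^{(R)}$, and the infima defining $F^{(R)}$ are attained.

**Proposition 3.2.** *Consider a circuit with output $F$, an integer $R\ge1$ and rationals $0<\gamma_0\le\dots\le\gamma_T$. Suppose that each gate $F_k$ has a date $t_k\in\{1,\dots,T-1\}$ such that affine gates have date $T-1$, the inputs of a gate have later dates than the gate, and a trade of date $t$ has fee $\gamma_t$.*

*Then one can construct in polynomial time a market satisfying (NA2), with fee $c_t=\varepsilon\gamma_t$ at date $t$ and at most three successors per node, such that $G_{\rm root}\subset C$ and*
$$[F^{(R)}]\subset B\subset A\subset[F].$$

*Proof.* The convex cone $C$ contains every $e_i$. It contains $\pi e_i-e_j$ whenever $\pi\ge1+\lambda/3$, since then $(\pi-1)/(\pi+1)\ge\lambda/7\ge5\varepsilon$. Call a node *neutral* if all its prices equal $1$. At such a node, $G_v\subset C$.

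We create nodes $(k,t)$ for $0\le t\le t_k$, with root $(m,0)$; unreachable nodes are deleted at the end. We arrange by induction that
$$[F_k^{(R)}]\subset A_{(k,t)}\subset[F_k].\tag{3.1}$$
For $t<t_k$, the node $(k,t)$ is neutral with successor $(k,t+1)$, which preserves (3.1). It remains to describe $v=(k,t_k)$.

*Maximum.* The node $v$ is neutral, and its successors are the nodes of date $t_k+1$ of its inputs. Then (3.1) follows from (2.1).

*Trade.* Let $F_k=\Theta^\gamma_{u,s}F_l$ with $u=y(e_j-e_i)$. The successor of $v$ is $(l,t_k+1)$. The vector $z=e_i-e_j+\varepsilon se_1$ satisfies $y(z)=-u$ and $w(z)=\varepsilon s$. It is a positive multiple of $\pi e_i-e_j$, where $\pi=1+\varepsilon s$ if $i=1$, $\pi=(1-\varepsilon s)^{-1}$ if $j=1$, and $\pi=1$ otherwise.

Set $S_v^j=1$, $S_v^i=(1+\lambda)/\pi$, and all other prices equal to $1+\lambda/2$. Then $\pi_v^{ij}=\pi$. Since $\pi^{\pm1}\ge1-\lambda/20$, all other exchange rates lie in $[1+\lambda/3,5]$. Hence
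$$\mathbb R_+z\subset K_v\subset\mathbb R_+z+C.$$
Subtracting $\varepsilon\gamma e_1+tz$ from a position adds $tu$ to $y$ and subtracts $\varepsilon(\gamma+st)$ from $w$. Together with $[F_l]+C\subset[F_l]$, this gives (3.1).

*Affine gate.* Here $[F_k]=\{P\cdot x\ge\varepsilon\kappa\}$ with $P=(1,1-\varepsilon p_1,\dots,1-\varepsilon p_{d-1})$. The node $v$ is neutral and has two terminal successors, both with prices $S^1=1$ and $S^j=P^j/(1+\lambda)$, $j\ge2$. On their common cone $K$ we have $P\cdot x\ge0$, and asset $j$ costs $P^j$ in cash. The claims $\xi,\xi'$ have all their risky coordinates equal to $R$ and $R+2c_T$ respectively. Their cash coordinates are fixed by $P\cdot\xi=P\cdot\xi'=\varepsilon\kappa-c_T$.

A position in $[F_k^{(R)}]$ can pay the fee and buy either claim. Conversely, let $x$ super-hedge both claims. If $x$ lies in $\xi+c_Te_1+K$ or in $\xi'+c_Te_1+K$, then $P\cdot x\ge\varepsilon\kappa$. Otherwise $x\ge\xi$ and $x\ge\xi'$ coordinatewise. Then $x\ge\xi+2c_Te_2$, and again $P\cdot x\ge\varepsilon\kappa$ because $P^2\ge1/2$. This gives (3.1).

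*Condition (NA2).* Attach to every non-terminal node $v$ an additional branch, running without further branching until $T$, on which the prices remain $S_v$. As fees do not decrease, every non-terminal node now has a successor whose solvency set is contained in its own. Thus (NA2) holds.

The new branches can only shrink the sets $A_v$, so the right inclusion in (3.1) is preserved. A trade inside the ball has $t\le2R$. Hence all truncated gates are at least $-R_1$, where $R_1=\max|\kappa|+5R+10mR$. Put the claim $-(R_1+6R+c_T)e_1$ at the end of each new branch. Every position with $|y|\le R$ and $w\ge-R_1$ super-hedges it, so the left inclusion is preserved too.

Finally, the root is neutral, and (3.1) at $(m,1)$ gives $[F^{(R)}]\subset B$. $\square$

**Example 3.3.** Let $u=(-1,0,\dots,0)$. Applied to $\max(\kappa+y_1,\kappa-y_1)$, the trade $\Theta^1_{u,-1}$ gives $\kappa+\min(|y_1|,1-y_1)$. Taking the maximum with $\kappa+y_1-1$, we obtain
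$$\kappa+\operatorname{dist}(y_1,\{0,1\}).$$
We call this small circuit a *seed*. The only move needed sends $y_1$ to $0$, so a seed equals its truncation on the ball, whatever the radius.

We first exploit seeds for $d=2$. For $s,s'\in(0,1]$, put
$$D_{s,s'}F(y)=\Theta^0_{1,s'}\Theta^0_{-1,s}F(y)=\inf_z\big[F(z)+s(y-z)^++s'(z-y)^+\big].$$
Consider a finite family of disjoint open subintervals of $(0,1)$, and let $\Phi$ be the distance to the complement of their union. A gate $F$ is a *comb* on this family, with floor $h$ and slope $\sigma\in(0,1]$, if
$$F\ge h+\sigma\Phi\ \text{ on }\mathbb R,\qquad F^{(1)}=h+\sigma\Phi\ \text{ on }[0,1].$$
A seed is a comb on $\{(0,1)\}$ with slope $1$ and arbitrary floor.

**Lemma 3.4.** *Consider a comb with floor $h$ and slope $\sigma$ on intervals $(a,a+\ell)$ of common length $\ell$, and let $1/10\le\alpha<\beta\le9/10$, all these numbers being rational. With a bounded number of further gates, whose trades have fee $0$, one obtains a comb on the intervals $(a+\alpha\ell,a+\beta\ell)$ with floor $h+\sigma\ell/10$ and slope $\sigma/10$. It is $(\sigma/10)$-Lipschitz.*

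*Proof.* Let $\Phi_{s,s'}(y)=\min\{s(y-a),s'(a+\ell-y)\}$ on each interval, and $\Phi_{s,s'}=0$ elsewhere. This is the least cost of a move to the complement of the intervals, so $D_{s,s'}\Phi_{s,s'}=\Phi_{s,s'}$. Suppose that $F\ge h+\Phi_{s,s'}$ on $\mathbb R$ and that $F^{(1)}=h$ at the points of $[0,1]$ outside the intervals. It follows that
$$D_{s,s'}F\ge h+\Phi_{s,s'}\ \text{ on }\mathbb R,\qquad (D_{s,s'}F)^{(1)}=h+\Phi_{s,s'}\ \text{ on }[0,1].\tag{3.2}$$

Apply (3.2) to the given comb with $s=\sigma/(10\alpha)$ and $s'=\sigma/(10(1-\beta))$, which lie in $[\sigma/10,\sigma]$. Then take the maximum with the constant $h+\sigma\ell/10$. The function $(\Phi_{s,s'}-\sigma\ell/10)^+$ is exactly the function $\Phi_{s,s'}$ of the new intervals. We conclude by applying (3.2) to the new intervals with both slopes equal to $\sigma/10$. $\square$

**Example 3.5.** Let $I_\emptyset=(0,1)$. For a binary word $\mu$, let $I_{\mu0}$ and $I_{\mu1}$ be the second and fourth open fifths of $I_\mu$, and let $o_\mu$ be the midpoint of $I_\mu$.

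Let $P_1,\dots,P_n$ be non-empty subsets of $\{0,1\}$. Start from a seed and, at step $k$, apply Lemma 3.4 for each element of $P_k$. If there are two elements, the two combs have the same floor and slope, and we take their maximum. With $O(n)$ gates we obtain a comb of slope $10^{-n}$ on the intervals $I_\mu$, $\mu\in P_1\times\dots\times P_n$. Its floor can be prescribed through the constant of the seed.

**Lemma 3.6.** *Let $d=2$ and fix a rational $\rho>1$. Consider a circuit with $m$ gates and output $F$, whose trades outside the seeds have fee $0$, and a rational $\delta\in(0,1)$. One can construct in polynomial time a market satisfying (NA2), with fees proportional to $\rho^t$ and horizon $O(m+\log(1/\delta))$, such that $G_{\rm root}\subset C$ and*
$$[F^{(1)}+\delta]\subset B\subset A\subset[F].$$

*Proof.* Let $k\ge1$ be the least integer with $m\rho^{-k}\le\delta$. Put $T=m+k+3$ and $\gamma_t=\rho^{t-T+3}$. Affine gates get the date $T-1$. In each seed, the first maximum gets the date $T-2$ and the trade gets the date $T-3$, at which $\gamma_t=1$.

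Every other gate $F_i$ gets the date $t=m+1-i$. If it is a trade, we raise its fee from $0$ to $\gamma_t\le\rho^{-k}$. This does not decrease the output, and it increases its truncation by at most $m\rho^{-k}$. Apply Proposition 3.2 with $R=1$. $\square$

For $d\ge3$, we use functions of $(y_1,y_2)$ only and keep the other coordinates at zero. A *plain circuit* on $\mathbb R^2$ is a sequence of finite functions, each of which is an affine function with $\|p\|_\infty\le4$, a seed, a maximum of two earlier functions, or a *free exchange* applied to an earlier function:
$$\Pi_{u,s}F(y)=\inf_{t\in\mathbb R}\big[F(y+tu)+st\big].$$
Here $(u,s)$ is as in Definition 3.1 and $|s|\le4$. All these gates are $4$-Lipschitz, and truncations are defined as before. The next lemma replaces a free exchange by two compulsory trades, whose fees are refunded at the end.

**Lemma 3.7.** *Consider a plain circuit $F_1,\dots,F_m$ and an integer $R\ge m$ with $|F_i(0)|\le R$ for all $i$. One can construct in polynomial time a circuit of depth $O(m)$, whose trades all have fee $1$, with an output $\tilde F$ satisfying*
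$$F_m\le\tilde F,\qquad \tilde F^{(401R)}\le F_m^{(R)}.$$

*Proof.* By induction on $i$, we construct gates $F_{i,k}$, $0\le k\le m-i$, such that
$$F_i-2k\le F_{i,k},\qquad F_{i,k}^{(401R)}\le F_i^{(R)}-2k.$$
We then take $\tilde F=F_{m,0}$. For an affine function or a seed, subtract $2k$ from its constant. For a maximum, take the maximum of the corresponding gates with the same $k$.

Let $F_i=\Pi_{u,s}F_j$ and $H=F_i-2k$. Then $H(y+tu)+st=H(y)$ for all real $t$. Moreover $|H(y)|\le4|y|+3R$ and $F_{j,k+1}\ge H-2$. Define
$$W(y)=5|y|-12R,\qquad W'(y)=138R-5\,u\cdot y,$$
where $W$ is a maximum of four affine gates, and
$$Q=\max\big\{W',\ \Theta^1_{-u,-s}\max(W,F_{j,k+1})\big\},\qquad F_{i,k}=\max\{W,\ \Theta^1_{u,s}Q\}.$$
We have $W\ge H$ if $|y|\ge15R$, and $W'\ge H$ if $|y|\le15R$. Therefore
$$Q\ge\max\{W',\min(W,H-1)\}\ge H-1,\qquad F_{i,k}\ge\max\{W,\min(W',H)\}\ge H.$$

For the upper bound, let $y$ and $z=y+t_0u$ lie in the ball of radius $R$, so that $|t_0|\le2R$. Put
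$$h=F_j^{(R)}(z)+st_0-2k\ge H(y)\ge-7R.$$
Trade from $y$ to $y'=y+200Ru$, which has norm at most $401R$, and then from $y'$ to $z$. This bounds $F_{i,k}^{(401R)}(y)$ by the largest of
$$W(y),\qquad 1+200Rs+W'(y'),\qquad 2+st_0+\max\{W(z),\,F_j^{(R)}(z)-2k-2\}.$$
The first number is at most $-7R$. The second is at most $1+800R+143R-1000R\le-7R$. The third equals $h$, since $W(z)\le-7R\le F_j(z)-2k-2$. Taking the infimum over $z$ completes the induction. $\square$

**Lemma 3.8.** *Let $q\in(0,1/8]$ be rational and $n\ge1$. There is a plain circuit with $O(n)$ gates from which each function*
$$|y_2-ry_1|,\qquad r=\alpha+\beta q^{2^j},\quad 0\le j\le n,\quad \alpha,\beta\in\mathbb Q\cap[-2,2],\tag{3.3}$$
*is obtained with a bounded number of further gates. The parameters have length polynomial in that of $q,\alpha,\beta$. All these gates vanish at $0$, and they equal their truncations at $y$ when $9^{4n+1}|y|\le R$.*

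*Proof.* Call $p\in[-4,4]^2$ *available* if $y\mapsto p\cdot y$ is a gate. Suppose that $p,p'$ are available, $p_i<s<p_i'$ and $p_i'-p_i\ge1$. Let $p''$ be the point of the segment $[p,p']$ with $p_i''=s$, and let $u$ be the $i$-th unit vector. Then
$$\Pi_{u,-s}\max(p\cdot y,\,p'\cdot y)=p''\cdot y.$$
Indeed, $p''\cdot y$ is a convex combination of $p\cdot y+(p_i-s)t$ and $p'\cdot y+(p_i'-s)t$, and these two numbers coincide for some $t$ with $|t|\le8|y|$. Thus $p''$ becomes available, and the move used multiplies the norm by at most $9$.

Suppose that $(-8z,0)$ is available, where $0<z\le1/8$. We apply this rule four times, introducing the constant points as affine gates.

| Endpoints | Line | New point |
|---|---|---|
| $(-8z,0)$ and $(0,2)$ | $p_2=1$ | $(-4z,1)$ |
| $(-8z,0)$ and $(2,-2)$ | $p_2=-1$ | $(1-4z,-1)$ |
| $(1-4z,-1)$ and $(-1,1)$ | $p_1=0$ | $(0,-2z/(1-2z))$ |
| $(0,-2z/(1-2z))$ and $(-4z,1)$ | $p_2=0$ | $(-8z^2,0)$ |

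Starting from $z=q$, and repeating the construction with opposite signs, we make $\pm(8q^{2^j},0)$ available for all $j\le n$.

If $\beta=0$, the function (3.3) is a maximum of two affine gates. Otherwise put $\theta=1-|\beta|/8$. The segment from $(-8q^{2^j}\operatorname{sgn}\beta,0)$ to $(-\alpha/\theta,1/\theta)$ meets the line $p_2=1$ at $(-r,1)$. The opposite point is obtained in the same way, and the maximum of the two linear forms is (3.3). $\square$

**Proposition 3.9.** *Let $d\ge3$, and let $q,n$ be as in Lemma 3.8. Consider finite sets $E_1,\dots,E_k\subset\mathbb R$, each of which is $\{0,1\}$, $\{-1\}$, or $E+rE'$, where $E,E'$ are earlier sets and $r$ is as in (3.3).*

*In time polynomial in $n$ and the length of this description, one can construct a market satisfying (NA2), with a constant fee, horizon $O(n+k)$ and at most three successors per node, such that for all real $\zeta$*
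$$\zeta(e_2-e_1)\in M\ \text{ if }\zeta\in E_k,\qquad \zeta(e_2-e_1)\notin A\ \text{ if }\zeta\notin E_k.$$

*Proof.* Say that a function $h$ on $\mathbb R$ *represents* $E$ if it is continuous and non-negative, has bounded sublevel sets, and vanishes exactly on $E$. A seed represents $\{0,1\}$, and $|y_1+1|$ represents $\{-1\}$. Given gates $h(y_1)$ and $h'(y_1)$ representing $E$ and $E'$, define
$$\begin{aligned}
h_1(y_2)&=\Pi_{(1,0),0}\max\{h'(y_1),\,|y_2-ry_1|\},\\
h_2(y_1+y_2)&=\Pi_{(1,-1),0}\max\{h(y_1),\,h_1(y_2)\},\\
h_3(y_1)&=\Pi_{(0,1),0}\max\{h_2(y_1+y_2),\,|y_2|\}.
\end{aligned}$$
Each of these maxima has bounded sublevel sets in $\mathbb R^2$, so the infima are attained. Hence $h_1$ represents $rE'$, while $h_2$ and $h_3$ represent $E+rE'$. We obtain a plain circuit with $m=O(n+k)$ gates whose output represents $E_k$.

Since $|r|\le3$, all the sets involved lie in $[-L,L]$ with $L=4^k$. Put $R=m+8L\cdot9^{4n+1}$. We claim that the truncation of the gate representing $E_i$ vanishes on $E_i\times[-L,L]$. This is clear for the initial sets. For $h_3$, let $\zeta\in E$ and $\zeta'\in E'$, and use the moves
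$$(\zeta+r\zeta',y_2)\to(\zeta+r\zeta',0)\to(\zeta,r\zeta')\to(\zeta',r\zeta').$$
The claim follows from the induction hypothesis and Lemma 3.8. Every gate vanishes at some point of norm at most $2L$, so its absolute value at $0$ is at most $8L\le R$.

Apply Lemma 3.7, then Proposition 3.2 with radius $401R$, $\gamma_t=1$, and dates assigned according to depth. In the resulting market, $w\ge0$ on $A$. The position $\zeta(e_2-e_1)$ has $w=0$ and $y_1=\zeta$. It lies in $B$ if $\zeta\in E_k$ and outside $A$ otherwise. In the first case it is minimal, because $w>0$ on $G_{\rm root}\setminus\{0\}$. $\square$

## 4. MAIN RESULTS

We can now bound the size of the essential minimum in each of the three regimes.

**Theorem 4.1.**

(i) *Let $d=2$, and suppose that $c_{v'}\le c_v$ whenever $v'\in\operatorname{succ}(v)$. Then $A$ is a union of $O(N^2)$ polyhedra and $M$ is a union of $N^{O(1)}$ convex subsets of lines. Both can be computed in time polynomial in the length of the market.*

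(ii) *Let $d=2$ and fix a rational $\rho>1$. For every $n\ge1$ there is a market satisfying (NA2), with fee $\rho^t$ at date $t$, horizon $O(n)$ and length polynomial in $n$, for which $\chi\ge2^n$.*

(iii) *Let $d\ge3$. For every $n\ge1$ there is a market satisfying (NA2), with fee $1$ at every node, at most three successors per node, horizon $O(n)$ and length polynomial in $n$, for which $\chi\ge2^{2^n}$.*

*Proof.* (i) Nodes with $f_v\equiv-\infty$ impose no constraint and are discarded by Lemma 2.5. Call $f$ *$c$-nearly convex* if $\psi\le f\le\psi+c$ for some finite convex function $\psi$. We show by backward induction that $f_v$ is $c_v$-nearly convex. At a terminal node, take $\psi(y)=\xi_v^1+\phi_v(\xi_v^2-y)$.

At a non-terminal node we omit the index $v$. By the assumption on the fees, $g$ is a maximum of $c$-nearly convex functions, hence is $c$-nearly convex. Its convex envelope $\bar g$ therefore satisfies $\bar g\le g\le\bar g+c$. The function $\bar g^\sharp$ is finite and convex, and $\bar g^\sharp\le f$. Put
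$$m_a=\inf_z[g(z)+az],\qquad m_b=\inf_z[g(z)+bz].$$
These infima do not change if $g$ is replaced by $\bar g$. Fix $y$.

If $\bar g^\sharp(y)=\bar g(y)$, then $g(y)\le c+\bar g^\sharp(y)\le c+g^\sharp(y)$. Thus $f(y)=g(y)\le c+\bar g^\sharp(y)$.

Otherwise $\bar g(z)+\phi(z-y)<\bar g(y)$ for some $z$. Suppose that $z>y$, so that $\bar g(z)+az<\bar g(y)+ay$. By convexity, for every $x\le y$,
$$g(x)+ax\ge\bar g(x)+ax\ge\bar g(y)+ay>m_a.$$
The infimum defining $m_a$ may therefore be restricted to $(y,\infty)$. Using also $\phi(t)\ge at$, we get
$$g^\sharp(y)\le m_a-ay\le\bar g^\sharp(y)\le g^\sharp(y).$$
If $z<y$, the symmetric argument gives $g^\sharp(y)=\bar g^\sharp(y)=m_b-by$.

In all cases $f(y)\le c+\bar g^\sharp(y)$, which completes the induction. We have also proved that
$$f(y)\in\{g(y),\ c+m_a-ay,\ c+m_b-by\}.$$
So a non-terminal node creates at most two lines, and a terminal node at most three. All the graphs lie on $3N$ lines and have at most $N$ jumps, hence $O(N^2)$ pieces. With the bound on lengths in Lemma 2.5, the recursion (2.2) runs in polynomial time.

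Finally, $M$ consists of the points of the graph of $g_{\rm root}$ which dominate no other point of this graph. For two given pieces, the points of the first which dominate a different point of the second form a bounded number of intervals, computable by linear elimination. Removing these intervals gives $M$.

(ii) Let $F$ be the comb of Example 3.5 on all $2^n$ intervals $I_\mu$ of level $n$, with floor $0$. Then $F\ge0$ and $F(o_\mu)=2\delta$, where $\delta=50^{-n}/4$. Apply Lemma 3.6.

Let $a_\mu$ be the left endpoint of $I_\mu$. The position with $y=a_\mu$ and $w=\varepsilon\delta$ belongs to $B$. By Lemma 2.2, it dominates some $x_\mu\in M$. Since $w\ge0$ on $A$ and $G_{\rm root}\subset C$,
$$0\le w(x_\mu)\le\varepsilon\delta,\qquad |y(x_\mu)-a_\mu|\le\delta/5.$$
If $a_\mu<a_{\mu'}$, the segment $[x_\mu,x_{\mu'}]$ thus contains a point with $y=o_\mu$ and $w\le\varepsilon\delta$. This point is not in $A$. Hence no convex subset of $A$ contains two of the $2^n$ points $x_\mu$. Rescaling gives the fee $\rho^t$.

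(iii) Take $q=1/8$, $E_0=\{0,1\}$ and $E_{j+1}=E_j+q^{2^j}E_j$. Then
$$E_n=\Big\{\sum_{0\le i<2^n}b_iq^i:\ b_i\in\{0,1\}\Big\}$$
has $2^{2^n}$ elements. In the market of Proposition 3.9, the line $\mathbb R(e_2-e_1)$ meets $A$ in exactly $2^{2^n}$ points, all of which lie in $M$. A convex subset of $A$ contains at most one of them. Rescaling gives the fee $1$. $\square$

**Remark 4.2.** By Lemmas 2.5 and 2.4, the number of exponentials in (ii) and (iii) is optimal. In particular, for $d\ge3$, a constant fee and at most three successors per node, the largest value of $\chi$ at horizon $T$ is $2^{2^{\Theta(T)}}$.

A convex formulation with $k$ binary variables, and any number of auxiliary continuous variables, describes a union of at most $2^k$ convex sets. In the markets of (iii), any such formulation of a set between $M$ and $A$ needs at least $2^n$ binary variables.

## 5. APPLICATION TO PRICING WITH TWO ASSETS

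The *super-hedging problem* asks whether a given rational position $x$ belongs to $A$. Equivalently, it asks whether the cash super-hedging price of $\xi-x$ is at most zero.

**Theorem 5.1.** *For $d=2$, the super-hedging problem is in PSPACE. It is solvable in polynomial time if the fees do not increase along paths. For every fixed rational $\rho>1$, it is PSPACE-hard on markets which satisfy (NA2) and have fee $\rho^t$ at date $t$.*

*Proof.* The polynomial case is Theorem 4.1(i). In general, by Lemma 2.5, the hedger wins at once at a node where $f_v\equiv-\infty$. At any other non-terminal node, it is enough to keep the position or to trade to a holding of polynomial length. Choosing trades existentially and successors universally decides the problem in alternating polynomial time, which equals PSPACE [4].

For hardness, we reduce from the PSPACE-complete problem [13] of deciding a formula $Q_1b_1\dots Q_nb_n\,\psi$, where the $Q_k$ are quantifiers and $\psi$ is in conjunctive normal form. We may assume that there is at least one clause and that no clause is a tautology. Call a word $\mu\in\{0,1\}^k$ *true* if the formula obtained by fixing the first $k$ variables to $\mu$ is true. Put
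$$\sigma=10^{-n},\qquad\eta=\sigma/10,\qquad h_0=0,\qquad h_{k+1}=h_k-\eta5^{-k-1}.$$

The assignments falsifying a given clause form a product set. Example 3.5 gives a comb on the corresponding intervals, with floor $h_n$ and slope $\sigma$. Let $F_n$ be the maximum of these combs over all clauses.

Let $k<n$ and $\ell=5^{-k}$. For $P=\{0,1\}$, $\{0\}$, $\{1\}$, take respectively
$$(\alpha,\beta)=(0.3,\,0.7),\qquad(0.3,\,0.8),\qquad(0.2,\,0.7).$$
Applying Lemma 3.4 to a comb on all the intervals of level $k$, we obtain a comb $\Gamma_{k,P}$ with floor $h_{k+1}$ and slope $10^{-k-1}\ge\sigma$. For every word $\mu$ of length $k$, its distance function $\Phi$ satisfies
$$\Phi(o_\mu)=|o_\mu-o_{\mu b}|=\ell/5,\qquad
\Phi(o_{\mu b})=\begin{cases}0,&b\in P,\\ \ell/10,&b\notin P.\end{cases}$$
Define backwardly
$$F_{k,P}=D_{\eta,\eta}\max(F_{k+1},\Gamma_{k,P}).$$
Set $F_k=F_{k,\{0,1\}}$ if $Q_{k+1}$ is existential, and $F_k=\max(F_{k,\{0\}},F_{k,\{1\}})$ otherwise. All the $F_k$ are $\sigma$-Lipschitz.

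If $\mu$ is true and has length $k$, then $F_k^{(1)}(o_\mu)\le h_k$. This follows by backward induction: move from $o_\mu$ to $o_{\mu b}$, where $b\in P$ and $\mu b$ is true, at the cost $\eta\ell/5=h_k-h_{k+1}$.

Conversely, put $\theta_k=12^{k-n}\eta5^{-n}/100$. We claim that $F_k(o_\mu)<h_k+\theta_k$ implies that $\mu$ is true. For $k=n$, this holds because a false word gives $F_n(o_\mu)\ge h_n+\sigma5^{-n}/2$.

Let $k<n$, suppose that $F_{k,P}(o_\mu)<h_k+\theta_k$, and put $\kappa=\theta_k/\eta\le\ell/100$. There is $z$ such that
$$\max\{F_{k+1}(z)-h_{k+1},\ \sigma\Phi(z)\}+\eta|z-o_\mu|<\eta(\ell/5+\kappa).$$
Since $|z-o_\mu|\ge\ell/5-\Phi(z)$ and $\sigma=10\eta$, we deduce successively
$$\Phi(z)<\kappa,\qquad\big||z-o_\mu|-\ell/5\big|<\kappa,\qquad F_{k+1}(z)<h_{k+1}+2\eta\kappa.$$
Thus $|z-o_{\mu b}|<\kappa$ for some $b$. As $\Phi(o_{\mu b})<2\kappa<\ell/10$, we have $b\in P$. Moreover,
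$$F_{k+1}(o_{\mu b})<h_{k+1}+2\eta\kappa+\sigma\kappa=h_{k+1}+\theta_{k+1}.$$
By induction, $\mu b$ is true. Applying this to the one or two sets $P$ used in $F_k$ proves the claim.

Hence $F_0^{(1)}(1/2)\le0$ if the formula is true, and $F_0(1/2)\ge\theta_0$ otherwise. Apply Lemma 3.6 with $\delta=\theta_0/2$. The position with $y=1/2$ and $w=\varepsilon\delta$ belongs to $A$ if and only if the formula is true. It remains to rescale the fees, the claims and this position. $\square$

**Remark 5.2.** If cash earns a fixed rational rate $r>-1$ per period, a constant nominal fee has a discounted value proportional to $(1+r)^{-t}$. The two-asset problem is therefore polynomial for $r\ge0$ and PSPACE-complete for each $r\in(-1,0)$.

## 6. APPLICATION TO PRICING WITH THREE OR MORE ASSETS

We use the following problem, which is NEXP-complete, see [19] and [16, Definition 1 and Theorem 3]. The input is an integer $n$ in unary, a finite set of types of square tiles with coloured sides, and a distinguished type. The question is whether the $2^n\times2^n$ square can be tiled, without rotations, so that adjacent sides have equal colours, the boundary is white, and the top left tile has the distinguished type.

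**Theorem 6.1.** *For every fixed $d\ge3$, the super-hedging problem is NEXP-complete. It is NEXP-hard on markets which satisfy (NA2) and have fee $1$ at every node. On the same markets, deciding whether a given position belongs to the essential minimum $M$ is NEXP-hard.*

*Proof.* To obtain membership in NEXP, guess one of the linear systems of Lemma 2.4 and solve it by linear programming.

Consider an instance of the tiling problem. We may assume that the left side of the distinguished type is white. Number the colours $0,\dots,\kappa-1$, white being $0$. Add a copy of the distinguished type whose left side has the new colour $\kappa$. The question becomes whether there is a tiling whose boundary is white except for the left side of the top left cell, which has colour $\kappa$.

Let $J$ be the number of types and $q=1/(8J\kappa)$. Let $X$ be an indeterminate, $U=X^4$ and $V=X^{2^{n+3}}$. To a type $\tau$ with left, right, top and bottom colours $l_\tau,r_\tau,t_\tau,b_\tau$, associate
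$$P_\tau(X)=1+X(l_\tau-r_\tau U)+X^2(t_\tau-b_\tau V).$$
For unknowns $z_{\tau ij}\in\{0,1\}$, where $i$ is the column and $j$ the row counted from the top, consider the identity
$$\sum_{0\le i,j<2^n}U^iV^j\Big(\sum_\tau z_{\tau ij}P_\tau(X)-1\Big)=\kappa X.\tag{6.1}$$
The monomials $X^eU^iV^j$, with $0\le e\le2$ and $0\le i,j\le2^n$, are distinct. The coefficients with $e=0$ say that each cell contains exactly one tile. Those with $e=1$ and $e=2$ are the horizontal and vertical matching conditions, including the boundary conditions. So (6.1) has a solution if and only if a tiling exists.

The difference of the two sides of (6.1) has integer coefficients bounded by $J\kappa$ in absolute value. Since $J\kappa q/(1-q)<1$, it vanishes at $X=q$ only if it is the zero polynomial. A tiling therefore exists if and only if $\kappa q$ belongs to the sum of sets
$$E^*=\sum_{0\le i,j<2^n}q^{4i+2^{n+3}j}E,\qquad\text{where}\quad E=\{-1\}+\sum_\tau P_\tau(q)\{0,1\}.$$

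We have $P_\tau(q)=\alpha_\tau+\beta_\tau q^{2^{n+3}}$, where
$$\alpha_\tau=1+ql_\tau-q^5r_\tau+q^2t_\tau,\qquad\beta_\tau=-q^2b_\tau$$
are rationals of polynomial length in $[-2,2]$. Hence $E$ is obtained by $J$ operations of the kind allowed in Proposition 3.9. We pass from $E$ to $E^*$ by the $2n$ operations $Z\mapsto Z+q^{2^k}Z$, for $k=2,\dots,n+1$ and $k=n+3,\dots,2n+2$.

Proposition 3.9, with $2n+3$ in place of $n$, now gives a market in polynomial time. The position $\kappa q(e_2-e_1)$ lies in $M$ if a tiling exists, and outside $A$ otherwise. After rescaling, the fee is $1$. $\square$

**Corollary 6.2.** *For $d\ge3$, the super-hedging problem is neither in NP nor in coNP, even under (NA2) and with a constant fee. Thus it has no polynomial-time algorithm, and neither answer has certificates of polynomial length which can be checked in polynomial time.*

*Proof.* By the nondeterministic time hierarchy theorem [17], $\mathrm{NP}\ne\mathrm{NEXP}$. Membership in NP would contradict this. Membership in coNP would give $\mathrm{NP}\subset\mathrm{NEXP}\subset\mathrm{coNP}$, hence $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$, the same contradiction. $\square$

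**Remark 6.3.** The proofs of Theorems 4.1(iii) and 6.1 use direct exchanges between two risky assets, and claims which are exponentially large compared with the fee. They make no assertion about approximation at a fixed accuracy, or about the standard binomial model.
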